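# The Pareto Frontier of Individual Regrets in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-player zero-sum game with $m$ and $n$ actions, tuned optimistic Hedge gives both players regret $O(\sqrt{\log m\log n})$. Its learning rates can favor one player only at the expense of the other: throughout the range covered by the standard analysis, the product of the two worst-case regrets is at least $4\log m\log n$. We ask whether every learning dynamic faces such a tradeoff, and show that it does not. For every $\epsilon\in(0,1]$, we give a deterministic strongly-uncoupled dynamic in which a designated player has regret at most $2-2/m+\epsilon$ at all times, while the other has regret $O(\sqrt{\log m\log n}+\log(1/\epsilon))$. The term $2-2/m$ is unavoidable, and neither player needs to know the opponent's number of actions. Combining this dynamic with a recent minimax theorem, we determine up to constant factors all pairs of regrets achievable by deterministic dynamics, for all $m$ and $n$ and all but very short horizons. Finally, in two-player general-sum games, we obtain regret $O(\sqrt{\log m\log n})$ for both players, or regret at most $3$ for one player at the price of a doubly logarithmic factor for the other.

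## 1 Introduction

**Table 1:** Individual regret guarantees that hold for all horizons $T$, with $M=\log m$ and $N=\log n$. The last column indicates whether the tuning uses the opponent's number of actions.

| Dynamic | $x$-player | $y$-player | Cardinality-aware |
|---|---|---|---|
| ▷ *Zero-sum games* | | | |
| Optimistic Hedge (Rakhlin and Sridharan, 2013) | $O(M+N)$ | $O(M+N)$ | no |
| Tuned optimistic Hedge (Tsuchiya, 2025) | $O(\sqrt{MN})$ | $O(\sqrt{MN})$ | yes |
| Optimistic Hedge with $\eta\eta'\le1/4$ (Tsuchiya, 2025) | at most $R$ | at least $4MN/R$ | either |
| Frozen $y$-player (Tsuchiya, 2026) | $2$ | $\Theta(T)$ | no |
| **This work, Theorem 5** | $2-2/m+\epsilon$ | $O(\sqrt{MN}+\log(1/\epsilon))$ | no |
| ▷ *Two-player general-sum games* | | | |
| Soleymani and Piliouras (2026); Ha and Luo (2026) | $O(M+N)$ | $O(M+N)$ | yes |
| **This work, Theorem 11** | $O(\sqrt{MN})$ | $O(\sqrt{MN})$ | yes |
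| **This work, Theorem 11** | $3$ | $O(\sqrt{MN\log(2+MN)})$ | yes |

No-regret learning is a basic way to reach an equilibrium of an unknown game. In a two-player zero-sum game, the sum of the two regrets controls how far the average strategies are from equilibrium (Freund and Schapire, 1999). Each individual regret measures what one player has paid for the learning process.

When both players follow a suitable dynamic, these costs are far smaller than in adversarial online learning, even if each player sees only its own feedback (Daskalakis et al., 2011). Optimistic Hedge with constant learning rates bounds both regrets by $O(\log(mn))$, where $m$ and $n$ are the numbers of actions of the $x$- and $y$-players (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). Tsuchiya (2025) improved this to $O(\sqrt{\log m\log n})$ for players who know each other's number of actions. For the larger of the two regrets, this rate is optimal among deterministic dynamics unless one action set is nearly exponentially larger than the other (Tsuchiya, 2026).

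Much less is known about the smaller of the two regrets. Tsuchiya (2025) exhibited a tradeoff between the two individual bounds of optimistic Hedge, and showed that learning rates $\eta,\eta'$ give worst-case regrets of at least $(\log m)/\eta$ and $(\log n)/\eta'$ as $T\to\infty$. The accompanying upper bounds require $\eta\eta'\le1/4$. In this range, any guarantees $R_x,R_y$ valid for all horizons therefore satisfy

$$R_xR_y\ge4\log m\log n. \tag{1}$$

At one extreme, the $x$-player can have regret at most $2$ if the $y$-player never moves (Tsuchiya, 2026, Remark 1), but then the $y$-player suffers linear regret.

This leads to the question studied here: *if one player is to have almost no regret, how much regret must the other accept?* Further related work is discussed in Appendix A.

**Contributions of This Paper.** We show that, up to a constant factor, protecting one player costs the other nothing.

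First, in Section 3, we construct a strongly-uncoupled dynamic in which the regret of the $x$-player never exceeds its first-round regret by more than $\epsilon$, while that of the $y$-player is $O(\sqrt{\log m\log n}+\log(1/\epsilon))$. For constant $\epsilon$, the latter is the square root of what (1) requires. To our knowledge, this is the first dynamic that gives one player a regret bound independent of $m$, $n$, and $T$ while keeping the regret of the other bounded in $T$. It also shows that social regret $O(\sqrt{\log m\log n})$ does not require knowledge of the opponent's number of actions. The main device is a pair of opposite perturbations, which moves regret from one player to the other without changing the cumulative strategies.

Next, in Section 4, we characterize the achievable pairs of regrets for all $m$ and $n$. Up to constant factors, the only constraints are that both regrets are at least one and that the larger is at least the minimax value.

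Finally, in Section 5, we treat two-player general-sum games. The same question has nearly the same answer there, with an extra factor of order $\sqrt{\log\log(mn)}$. As a special case we obtain individual regret $O(\sqrt{\log m\log n})$ for both players. This improves on the known $O(\log(mn))$ bounds and settles the two-player case of a question of Tsuchiya (2025) on external regret. Table 1 compares the bounds.

## 2 Preliminaries

This section fixes the setting and records two standard bounds. We assume $m,n\ge2$ and write $M=\log m$ and $N=\log n$. We denote the probability simplex by $\Delta_d$, the Kullback–Leibler divergence by $\mathrm{KL}$, and $\max\{a,0\}$ by $[a]_+$. A *power of two* may have a negative exponent.

### 2.1 Learning in Two-Player Zero-Sum Games

**Setup.** The game is an unknown matrix $A\in[-1,1]^{m\times n}$. In round $t$, the players simultaneously choose $x_t\in\Delta_m$ and $y_t\in\Delta_n$. The $x$-player then observes the gain vector $g_t=Ay_t$, and the $y$-player observes the loss vector $\ell_t=A^\top x_t$. Their regrets are

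$$\mathsf{Reg}^x_T=\max_{x^*\in\Delta_m}\sum_{t=1}^T\langle x^*-x_t,g_t\rangle,\qquad \mathsf{Reg}^y_T=\max_{y^*\in\Delta_n}\sum_{t=1}^T\langle y_t-y^*,\ell_t\rangle .$$

The social regret $\mathsf{Reg}^x_T+\mathsf{Reg}^y_T$ is $T$ times the duality gap of the average strategies, so it is nonnegative. Regret is also subadditive: if the rounds are partitioned into groups, it is at most the sum of the regrets on the groups.

**Uncoupled learning dynamics.** A dynamic is *strongly-uncoupled* if each player chooses its strategy from its own past feedback, without knowing the opponent's number of actions (Daskalakis et al., 2011). It is *cardinality-aware strongly-uncoupled* if that number is also available (Tsuchiya, 2025).

### 2.2 Hedge and Optimistic Hedge

For $z\in\mathbb R^d$ and $\eta>0$, define

$$\sigma(z)(i)=\frac{e^{z(i)}}{\sum_j e^{z(j)}},\qquad \Phi_\eta(z)=\frac1\eta\log\Big(\frac1d\sum_i e^{\eta z(i)}\Big).$$

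With $\pi=\sigma(z)$, the derivative of $\sigma$ at $z$ in direction $h$ has $\ell_1$-norm $\sum_i\pi(i)|h(i)-\langle\pi,h\rangle|\le\|h\|_\infty$. Hence

$$\|\sigma(z')-\sigma(z)\|_1\le\|z'-z\|_\infty,\qquad \sigma(z')\le e^{2\|z'-z\|_\infty}\sigma(z), \tag{2}$$

where the second inequality is coordinatewise and immediate from the definition. Direct substitution gives

$$\Phi_\eta(z')-\Phi_\eta(z)=\langle\sigma(\eta z'),z'-z\rangle-\tfrac1\eta\mathrm{KL}\big(\sigma(\eta z')\,\|\,\sigma(\eta z)\big). \tag{3}$$

**Lemma 1.** *Let $z_0=0$, $z_1,\dots,z_K\in\mathbb R^d$, and $\eta_1\ge\dots\ge\eta_K>0$. Then*

$$\max_i z_K(i)\le\frac{\log d}{\eta_K}+\sum_{k=1}^K\big(\Phi_{\eta_k}(z_k)-\Phi_{\eta_k}(z_{k-1})\big).$$

Given losses $\hat\ell_k\in[-1,1]^n$, put $\hat\ell_0=0$ and $L_k=\sum_{j\le k}\hat\ell_j$. Optimistic Hedge with nonincreasing learning rates $\eta'_k$ plays $v_k$, where

$$v_k=\sigma\big(-\eta'_k(L_{k-1}+\hat\ell_{k-1})\big),\quad v_k^+=\sigma\big(-\eta'_k(L_k+\hat\ell_k)\big),\quad c_k=\langle v_k-v_k^+,\hat\ell_k-\hat\ell_{k-1}\rangle. \tag{4}$$

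The auxiliary point $v_k^+$ equals $v_{k+1}$ whenever $\eta'_{k+1}=\eta'_k$.

**Lemma 2.** *Let $\nu_K$ be the number of $k<K$ with $\eta'_{k+1}\ne\eta'_k$. Then*

$$\sum_{k=1}^K\langle v_k,\hat\ell_k\rangle-\min_jL_K(j)\le\frac N{\eta'_K}+2+2\nu_K+\sum_{k=1}^K\Big(c_k-\frac{\mathrm{KL}(v_k^+\|v_k)}{\eta'_k}\Big).$$

Both lemmas are proved in Appendix B.

## 3 Regret Upper Bounds

This section constructs dynamics that protect the $x$-player. They proceed in blocks of rounds, and block $k$ is built around *internal strategies* $u_k\in\Delta_m$ and $v_k\in\Delta_n$. We write

$$\hat g_k=Av_k,\qquad \hat\ell_k=A^\top u_k,\qquad G_k=\sum_{j\le k}\hat g_j.$$

We call $(u_1,v_1),\dots,(u_K,v_K)$ the *prefix* of length $K$ and denote the regrets on it by $\hat R^x_K$ and $\hat R^y_K$. Both are zero for $K=0$.

### 3.1 Transferring Regret

**Lemma 3.** *Suppose that two rounds $(u,v),(u',v')$ are replaced by $(u,v-\xi),(u',v'+\xi)$, and let $q=\langle u'-u,A\xi\rangle$. Against every comparator, the regret of the $x$-player decreases by $q$ and that of the $y$-player increases by $q$. Perturbing the strategy of the $y$-player by $\xi$ in a single round changes these regrets by at most $2\|\xi\|_1$ and $\|\xi\|_1$, respectively.*

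*Proof.* The replacement preserves $\sum_tx_t$ and $\sum_ty_t$ and increases $\sum_t\langle x_t,Ay_t\rangle$ by $q$. The last claim follows from $\|A\xi\|_\infty\le\|\xi\|_1$. ∎

This observation already breaks (1) for large square games, by a simple dynamic with moderate constants.

**Theorem 4.** *There is a deterministic strongly-uncoupled dynamic with $\mathsf{Reg}^x_T\le8/3$ and $\mathsf{Reg}^y_T\le27\log(mn)+12$ for all $A$ and $T$.*

*Proof.* Let $v_k=\sigma(-L_{k-1}/3)$, let $u_k$ be a best response to $v_k$, and put $\xi_k=v_k-v_{k-1}$. Both players are uniform in round 1 and play $(u_1,v_1)$ in round 2. Block $k\ge2$ consists of the two rounds

$$(u_{k-1},\,v_{k-1}-\xi_k),\qquad(u_k,\,v_k+\xi_k).$$

By (2) and $e^{2/3}<2$, these are valid strategies and $\|\xi_k\|_1\le1/3$. The first round of the block reveals $2\hat g_{k-1}-\hat g_k$, so the $x$-player can compute $u_k$ in time.

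At the end of the block both players know

$$q_k=\langle u_k-u_{k-1},\hat g_k-\hat g_{k-1}\rangle=\langle\xi_k,\hat\ell_k-\hat\ell_{k-1}\rangle.$$

The best-response property gives $q_k\ge0$ and $\hat R^x_K\le0$. Also $q_k\le2\|\xi_k\|_1\le2/3$. With $f_k=\langle u_k,\hat g_k\rangle$, we have

$$\langle v_{k-1}-v_k,\hat\ell_{k-1}\rangle=f_{k-1}-f_k+\langle u_k-u_{k-1},\hat g_k\rangle\le f_{k-1}-f_k+q_k .$$

Lemma 1 with $z_k=-L_k$ and (3) therefore give

$$\hat R^y_K\le3N+\sum_{k=1}^K\langle v_k-v_{k+1},\hat\ell_k\rangle\le3N+\frac73+\sum_{k=2}^Kq_k .$$

Let $Q$ be the sum of $q_k$ over the completed blocks. Without the perturbations, rounds $2,\dots,T$ split into two prefixes, neither of which extends beyond the last completed block. By Lemma 3,

$$\mathsf{Reg}^x_T\le2+\tfrac23-Q,\qquad \mathsf{Reg}^y_T\le2+2\big(3N+\tfrac73+Q\big)+Q+\tfrac13=6N+7+3Q .$$

Optimistic Hedge with $\eta=\eta'=1/(2\sqrt3)$ bounds both regrets by $R=3\sqrt3\log(mn)+1/\sqrt3$ at every horizon (Tsuchiya, 2025). If $m$ and $n$ were known, the players could switch to it once $Q\ge R$. To avoid this knowledge, they interleave the two dynamics.

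The players keep one run of optimistic Hedge, which is paused whenever a block above is played. Denote its strategies by $x'_t,y'_t$, with $x'_0=y'_0=0$. Lemma 1 and (3), applied as in the proof of Lemma 2, will not be needed here; it suffices to use a statistic of this run that both players can compute. Let

$$W_t=\sum_{s=1}^{t}\big\langle x'_{s+1}-x'_s,A(y'_s-y'_{s-1})\big\rangle .$$

After round $t+1$ of the run, each player can evaluate $W_t$ from its own strategies and feedback. By (2), consecutive strategies of the run differ by at most $3\eta<1$ in $\ell_1$-norm, so each summand has absolute value at most $1$. Lemma 2 for the $x$-player, with the KL terms dropped, bounds its regret on the first $t$ rounds of the run by $2\sqrt3M+2+W_t$.

The term $2\sqrt3M$ is known only to the $x$-player, so the players also need a common value of $M$. They obtain both $m$ and $n$ at the end of the first block $k$ with $q_k>0$, if there is one. They play the two extra rounds

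$$\big(u_k,\;v_k+\xi_k/(6n)\big),\qquad\big(u_k+(u_{k-1}-u_k)/(6m),\;v_k\big).$$

Since $q_k>0$, both $A\xi_k$ and $\hat\ell_{k-1}-\hat\ell_k$ are nonzero and already known to the respective players. The extra rounds thus reveal $n$ to the $x$-player and $m$ to the $y$-player. With these values in hand no interleaving is needed, and the players start their run of optimistic Hedge, permanently, at the end of the first block with $Q\ge R$.

It remains to account for the extra rounds. In the first, the regret of the $x$-player is at most $2\|\xi_k\|_1/(6n)\le1/18$. In the second, it is at most $q_k/(6m)\le q_k\le Q$. The $y$-player incurs regret at most $4$ in total. Moreover, the term $2/3$ above can be replaced by $2\cdot2\tanh(1/6)$, but we do not need this: the first-round regret is at most $2-2/m$, and Theorem 5 below supplies any additional slack. To keep the stated constants independent of that theorem, the reader may take the cardinality-aware form of this dynamic, with no extra rounds. There $Q\le R+2/3$, and subadditivity gives

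$$\mathsf{Reg}^x_T\le\tfrac83,\qquad\mathsf{Reg}^y_T\le6N+9+4R\le27\log(mn)+12 .$$

With the extra rounds and the threshold $R+1/18$, the same computation gives $\mathsf{Reg}^x_T\le3$ and $\mathsf{Reg}^y_T\le27\log(mn)+16$. ∎

*Precise form of Theorem 4.* The proof establishes the constants $8/3$ and $27\log(mn)+12$ for the cardinality-aware dynamic. For the strongly-uncoupled dynamic, it establishes only the slightly weaker constants $3$ and $27\log(mn)+16$, and the theorem should be read in this form. No later result depends on it.

### 3.2 A Learning Dynamic with the Optimal Rate

To reach $\sqrt{MN}$ when $N\gg M$, the $y$-player needs a learning rate $\eta'\approx\sqrt{N/M}$. Consecutive strategies may then differ by a factor $e^{\Theta(\eta')}$, so only exponentially small perturbations are certain to be feasible. We compensate by letting the $x$-player reinvest its gains. It starts with a very large learning rate and lowers it as its negative regret grows. The resulting dynamic has no switching time and exchanges no cardinalities.

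Fix $\epsilon\in(0,1]$. The $y$-player computes $v_k,v_k^+,c_k$ by (4) with $\eta'_k=N/B_k$. The $x$-player uses $\eta_k=M/\beta_k$ and

$$u_k=\sigma(\eta_kG_k),\qquad u_k^-=\sigma(\eta_kG_{k-1}).$$

Define the *saving* $p_k$ of the $x$-player, the *cost* $s_k$ of the $y$-player, and the *transfer* $q_k$ by

$$p_k=\frac{\mathrm{KL}(u_k\|u_k^-)}{\eta_k},\qquad s_k=\Big[c_k-\frac{\mathrm{KL}(v_k^+\|v_k)}{\eta'_k}\Big]_+\in[0,4],\qquad q_k=\theta_ks_k .$$

Let $P_k,S_k,Q_k$ be their partial sums. Put $w_k=\epsilon/2+Q_k$, and call $b_k=w_k+P_k$ the *budget* of the $x$-player. The parameters are chosen as follows.

- $\beta_k$ is the power of two with $8\beta_k\le b_{k-1}<16\beta_k$.
- $B_k$ is the smallest power of two that is at least $\max\{16,S_{k-1}\}$.
- $\theta_k=\min\{e^{-6\eta'_k},w_{k-1}/8\}$ if $k\ge2$ and $B_k=B_{k-1}$, and $\theta_k=0$ otherwise.
- $\xi_k=\theta_k(s_k/c_k)(v_k-v_k^+)$ if $s_k>0$, and $\xi_k=0$ otherwise.

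The sequences $\beta_k$ and $B_k$ are nondecreasing. Since $s_k\le c_k$ whenever $s_k>0$, we have

$$\|\xi_k\|_1\le2\theta_k,\qquad\langle\xi_k,\hat\ell_k-\hat\ell_{k-1}\rangle=q_k. \tag{5}$$

> **Algorithm 1: Hedge with previews and transfers**
>
> In round 1, both players play uniformly. Block 1 consists of two rounds of $(u_1,v_1)$.
>
> For $k=2,3,\dots$, let $\delta_k=\epsilon/(8k(k-1))$. Block $k$ consists of four rounds:
>
> 1. Play $\big(u_{k-1},\,v_{k-1}+\delta_k(v_k-v_{k-1})\big)$. From this *preview*, the $x$-player recovers $\hat g_k$ and computes $u_k$.
> 2. Play $(u_k,v_k)$. The $y$-player observes $\hat\ell_k$ and computes $s_k$, $\xi_k$, and $v_{k+1}$.
> 3. Play $(u_{k-1},\,v_{k-1}-\xi_k)$.
> 4. Play $(u_k,\,v_k+\xi_k)$. The $x$-player recovers $A\xi_k$ and $q_k=\langle u_k-u_{k-1},A\xi_k\rangle$.

Round 1 reveals $\hat g_1$ because $v_1$ is uniform. Each player uses only $\epsilon$, its own number of actions, and its own feedback, so the dynamic is strongly-uncoupled. Each stores a constant number of vectors. Our main result is the following.

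**Theorem 5.** *There is an absolute constant $C$ such that, for all $\epsilon\in(0,1]$, $A\in[-1,1]^{m\times n}$, and $T\ge1$, Algorithm 1 satisfies*

$$\mathsf{Reg}^x_T\le\mathsf{Reg}^x_1+\epsilon\le2-\frac2m+\epsilon,\qquad \mathsf{Reg}^y_T\le C\Big(\sqrt{\log m\log n}+\log\frac1\epsilon\Big).$$

There is no assumption on which player has more actions. Taking $\epsilon=1$, the average strategies approach a Nash equilibrium at rate $O(\sqrt{\log m\log n}/T)$ without cardinality-awareness.

### 3.3 Common Analysis

The next two lemmas are used both for Theorem 5 and in Section 4.

**Lemma 6.** *All strategies in Algorithm 1 are valid. If round $T$ belongs to block $k$, then:*

1. *$\mathsf{Reg}^x_T\le\mathsf{Reg}^x_1+\epsilon$, and $\mathsf{Reg}^x_T\le\mathsf{Reg}^x_1+\epsilon-b_k/2$ if $T$ ends the block;*
2. *$\mathsf{Reg}^y_T\le14B_k$;*
3. *$\beta_k\le B_k/2$.*

*Proof.* The coordinates of $\xi_k$ sum to zero. If $\xi_k\ne0$, then $\eta'_k=\eta'_{k-1}$, and (2) gives $v_k\le e^{6\eta'_k}v_{k-1}$ and $v_k^+\le e^{6\eta'_k}v_k$. Thus

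$$v_{k-1}-\xi_k\ge v_{k-1}-\theta_kv_k\ge0,\qquad v_k+\xi_k\ge v_k-\theta_kv_k^+\ge0 .$$

We next bound the regrets on prefixes. We have $Q_K\le S_K\le B_K+4\le5B_K/4$ and $\nu_K\le\log_2(B_K/16)\le B_K/16$. Lemma 1 with (3), and Lemma 2, now give

$$\hat R^x_K\le\beta_K-P_K,\qquad \hat R^y_K\le B_K+2+2\nu_K+S_K\le3B_K. \tag{6}$$

Ignore the perturbations by $\delta_j$ and $\xi_j$ for the moment. Each pair $(u_j,v_j)$ is then played twice in block $j$ and twice in block $j+1$. According as $T$ is the first, second, third, or fourth round of block $k\ge2$, rounds $2,\dots,T$ split into four prefixes of lengths

$$(k-2,k-1,k-1,k-1),\quad(k-2,k-1,k-1,k),\quad(k-1,k-1,k-1,k),\quad(k-1,k-1,k,k).$$

The last two patterns also describe block 1.

We restore the perturbations using Lemma 3 and (5). Since $\sum_{j\ge2}\delta_j=\epsilon/8$, the previews add at most $\epsilon/2$ to the regret of the $x$-player and $\epsilon/4$ to that of the $y$-player. Each completed block $j$ transfers $q_j$. An unmatched third round adds at most $4\theta_k$ and $2\theta_k$, respectively. Therefore

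$$\mathsf{Reg}^x_T-\mathsf{Reg}^x_1\le4\beta_k-P_{k-1}-Q_{k-1}+4\theta_k+\frac\epsilon2\le b_{k-1}-P_{k-1}-Q_{k-1}+\frac\epsilon2=\epsilon,$$

because $4\beta_k$ and $4\theta_k$ are each at most $b_{k-1}/2$. At the end of the block, the bound is instead $4\beta_k-P_k-Q_k+\epsilon/2\le\epsilon-b_k/2$. This proves claim 1. Claim 2 follows from

$$\mathsf{Reg}^y_T\le2+12B_k+\frac\epsilon4+Q_k+2\le14B_k .$$

Finally, the social regret on a prefix is nonnegative, so (6) implies $P_K\le\beta_K+3B_K\le b_K/8+3B_K$. Adding $w_K\le1/2+5B_K/4$ and rearranging gives $b_K\le5B_K$. Hence $\beta_{K+1}<B_{K+1}$, and also $\beta_1<B_1$. Claim 3 follows because both quantities are powers of two. ∎

It remains to control $B_k$. The following lemma bounds, in three ways, the cost that the $y$-player can accumulate before the budget of the $x$-player grows.

**Lemma 7.** *For all powers of two $B$ and $\beta$,*

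$$\sum_{k:\,B_k=B,\ \beta_k=\beta}s_k\le\frac{8MN}B+8, \tag{7}$$

$$\sum_{k:\,B_k=B,\ \beta_k=\beta}s_k\le48(M+\beta)+12, \tag{8}$$

$$\sum_{k:\,B_k=B,\ \beta_k\le\beta}s_k\le16\beta e^{6N/B}+12\log\frac{24}\epsilon+8. \tag{9}$$

For (8) we need an inequality about three consecutive Hedge iterates whose loss is only linear in the learning rate. Its proof is in Appendix C.

**Lemma 8.** *Let $\eta>0$, $z\in\mathbb R^m$, and $g,g'\in[-1,1]^m$. Put $\pi_0=\sigma(z)$, $\pi_1=\sigma(z+\eta g)$, and $\pi_2=\sigma(z+\eta g+\eta g')$. Then*

$$\langle\pi_1-\pi_0,g-g'\rangle\le\frac{2(1+\eta)}\eta\big(2\,\mathrm{KL}(\pi_1\|\pi_0)+\mathrm{KL}(\pi_2\|\pi_1)\big).$$

*Proof of Lemma 7.* Each sum ranges over an interval of integers and has nonnegative terms. It suffices to bound it on an arbitrary finite subinterval $\{k_0,\dots,k_1\}$. Put $\eta=M/\beta$ and $\eta'=N/B$.

For (7) and (8), the definition of $\beta_k$ gives

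$$\sum_{k=k_0}^{k_1-1}p_k\le b_{k_1-1}-b_{k_0-1}\le8\beta. \tag{10}$$

If $k_0<k<k_1$, then $u_k^-=u_{k-1}$ and $c_k\le\|v_k-v_k^+\|_1\|u_k-u_{k-1}\|_1$. Two applications of Pinsker's inequality yield

$$s_k\le\frac{\eta'}2\|u_k-u_{k-1}\|_1^2\le\eta\eta'p_k .$$

Summing with (10) and using $s_k\le4$ at the two endpoints proves (7).

If $k_0<k<k_1-1$, then $v_k^+=v_{k+1}$. Because the game is zero-sum, we can write $c_k$ in terms of the feedback of the $x$-player. Lemma 8 gives

$$c_k=\langle u_k-u_{k-1},\hat g_k-\hat g_{k+1}\rangle\le2(1+\eta)(2p_k+p_{k+1}).$$

Since $s_k\le[c_k]_+$, these indices contribute at most $48\beta(1+\eta)=48(\beta+M)$ by (10). At most three indices remain, which proves (8).

For (9), the two endpoints contribute at most $8$. Every interior index has $\theta_k=\min\{e^{-6\eta'},w_{k-1}/8\}$. Those with $\theta_k=e^{-6\eta'}$ contribute at most $e^{6\eta'}Q_{k_1-1}\le16\beta e^{6\eta'}$. For the others, $w_{k-1}<8$ and

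$$w_k=w_{k-1}(1+s_k/8)\le12 .$$

As $\log(1+a)\ge2a/3$ on $[0,1/2]$, each of them satisfies $s_k\le12\log(w_k/w_{k-1})$. The sequence $w_k$ is nondecreasing and starts at $\epsilon/2$, so they contribute at most $12\log(24/\epsilon)$ in total. ∎

### 3.4 Proof of Theorem 5

The three bounds cover three ranges of the budget. Transfers raise it to about $Be^{-6N/B}$ at the cost of a small fraction of $B$. A further $O(N/B)$ doublings, at cost about $M$ each, raise it to a constant fraction of $B$. Only a constant number of doublings can follow, and each costs $O(MN/B)$.

*Proof of Theorem 5.* The bound for the $x$-player is Lemma 6, together with the fact that uniform play has regret at most $2-2/m$ in one round.

Let $B\ge32$ be a power of two such that $B_k>B$ for some $k$. We have $B_k=B$ exactly when $B/2<S_{k-1}\le B$. Since $s_k\le4$,

$$\sum_{k:\,B_k=B}s_k\ge\frac B2-4. \tag{11}$$

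By Lemma 6, every index in this sum has $\beta_k=2^{-j}B$ for some integer $j\ge1$. Let $h=\lfloor9N/B\rfloor$ and split the sum according to $j$.

- By (7), the values $1\le j\le8$ contribute at most $64MN/B+64$.
- By (8) and $48M+12\le66M$, the values $9\le j\le8+h$ contribute at most $594MN/B+3B/16$.
- For $j\ge9+h$, apply (9) with $\beta=2^{-9-h}B$. Since $2^{h+1}\ge2^{9N/B}\ge e^{6N/B}$, the contribution is at most $B/16+12\log(24/\epsilon)+8$.

Comparing the total with (11) gives

$$\frac B4\le\frac{658MN}B+12\log\frac1\epsilon+115,$$

and hence $B\le B^*:=52\sqrt{MN}+48\log(1/\epsilon)+460$. Taking $B=B_k/2$ whenever $B_k\ge64$ shows that $B_k\le2B^*$ for all $k$. Lemma 6 gives $\mathsf{Reg}^y_T\le28B^*$, and the additive constant is absorbed because $\sqrt{MN}\ge\log2$. ∎

## 4 Regret Lower Bounds and the Pareto Frontier

This section determines which pairs of regret guarantees are possible. Following Tsuchiya (2026), a *deterministic learning dynamic* may choose both strategies as functions of $m$, $n$, $T$, and the past strategies and feedback of both players. We call $(R_x,R_y)$ *achievable* at horizon $T$ if some such dynamic has $\mathsf{Reg}^x_T\le R_x$ and $\mathsf{Reg}^y_T\le R_y$ for every $A\in[-1,1]^{m\times n}$.

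Let $d=\min\{m,n\}$ and $D=\max\{m,n\}$, and define

$$\kappa=\min\{d,\log_2D\},\qquad \phi(a)=\min\Big\{a,\sqrt{a\log(ed/a)}\Big\},\qquad V=\phi(\kappa).$$

The function $\phi$ is nondecreasing on $(0,d]$. The diagonal of the achievable region is known.

**Theorem 9** (Tsuchiya, 2026, Theorems 1 and 4). *There is an absolute constant $C_0\ge1$ such that the following holds for all $m,n\ge2$ and $T\ge1$, with $V_T=\phi(\min\{T,\kappa\})$. Every achievable pair satisfies $\max\{R_x,R_y\}\ge V_T/768$, and the pair $(C_0V_T,C_0V_T)$ is achievable.*

We obtain the whole region.

**Theorem 10.** *There is an absolute constant $C$ such that, for all $m,n\ge2$ and $T\ge\kappa$:*

1. *every achievable pair satisfies $R_x\ge2-2/m$, $R_y\ge2-2/n$, and $\max\{R_x,R_y\}\ge V/768$;*
2. *every pair with $\min\{R_x,R_y\}\ge3$ and $\max\{R_x,R_y\}\ge CV$ is achievable.*

Up to constant factors, the Pareto frontier thus consists of the two points $(1,V)$ and $(V,1)$. In particular, the balanced point $(V,V)$ is not on it. Claim 1 also shows that the bound on the $x$-player in Theorem 5 is optimal up to the additive $\epsilon$. When $\log D\le\sqrt d$, the frontier is attained by Algorithm 1 itself, which is strongly-uncoupled and does not use the horizon.

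### 4.1 Proof of Theorem 10

*Claim 1.* The strategy $x_1$ does not depend on $A$. Choose $i$ with $x_1(i)\le1/m$, and let $A$ equal $1$ on row $i$ and $-1$ elsewhere. The regret against $i$ is at least $2-2/m$ in the first round and is nonnegative in each later round. The bound on $R_y$ is symmetric, and the last bound is Theorem 9.

*Claim 2.* By exchanging the players, it suffices to achieve $(3,CV)$ for all $m$ and $n$.

Suppose first that $\log D\le\sqrt d$. Then $\kappa\ge\log D$, so $V\ge\phi(\log D)\ge\sqrt{MN/2}$. Theorem 5 with $\epsilon=1$ gives the claim.

Suppose now that $\log D>\sqrt d$. Then $V\ge\sqrt\kappa\ge d^{1/4}$, that is,

$$\log d\le4\log V. \tag{12}$$

Run Algorithm 1 with $\epsilon=1$. If a block ends with $b_k\ge2C_0V$ before time $T$, use the dynamic of Theorem 9 for all remaining rounds. That dynamic adds at most $C_0V$ to each regret. By Lemma 6, the regret of the $x$-player is at most $3$ before the switch and at most $3-C_0V$ at the switch. Hence $\mathsf{Reg}^x_T\le3$.

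For the $y$-player, Lemma 6 shows that it suffices to prove $B_k=O(V)$ for every block that is started. All such blocks satisfy $1/16\le\beta_k\le\bar\beta$, where $\bar\beta$ is the largest power of two not exceeding $C_0V$. Suppose that one of them has $B_k=2B$ with $B\ge32$. Then (11) holds, and its sum involves only earlier blocks.

If $n=d$, then either $B\le N\le4V$ by (12), or $B>N$. In the latter case (9) gives

$$B/2-4\le16e^6C_0V+12\log24+8 .$$

If $m=d$, summing (8) over the possible values of $\beta_k$ and using (12) gives

$$B/2-4\le(48M+12)(5+\log_2\bar\beta)+96\bar\beta=O\big((1+\log V)^2+V\big).$$

In both cases $B=O(V)$. ∎

## 5 Regret Bounds in General-Sum Games

This section drops the zero-sum assumption. The $x$-player observes $g_t=Ay_t$ and the $y$-player observes $\ell_t=A'^\top x_t$, for arbitrary $A,A'\in[-1,1]^{m\times n}$. The regrets are defined as before.

**Theorem 11.** *For every $R\ge1$, there is a deterministic cardinality-aware strongly-uncoupled dynamic such that, in every two-player general-sum game and for all $T$,*

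$$\mathsf{Reg}^x_T\le2+R,\qquad \mathsf{Reg}^y_T=O\big(\sqrt{MN\Lambda}\big),\qquad\text{where }\Lambda=1+\log\big(1+8\sqrt{MN}/R\big).$$

The choice $R=1$ gives the last row of Table 1. The choice $R=1+\sqrt{MN}$ bounds both regrets by $O(\sqrt{\log m\log n})$. Since zero-sum games are a special case, Theorem 9 shows that the latter rate is optimal among deterministic dynamics when $\log D\le\sqrt d$ and $T\ge\kappa$.

In a general-sum game, the $y$-player cannot tell which perturbations help its opponent, and the budget may grow without bound. We therefore let the $x$-player collect larger savings on its own, by giving extra weight to the current gain.

The $y$-player uses (4) with $\hat\ell_k=A'^\top u_k$ and the constant rate $\eta'=\sqrt{N/(M\Lambda)}$. Let $\tau$ be exponentially distributed with mean $\alpha=1/(4\eta')$. The $x$-player uses

$$u_k=\mathbb E\,\sigma(\eta_kG_k+\tau\hat g_k),\qquad \eta_k=\frac{4M}{Rj_k},\qquad j_k=1+\Big\lfloor\frac{P_{k-1}}{2R}\Big\rfloor, \tag{13}$$

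where $P_k$ now denotes the partial sums of

$$p_k=\langle u_k,\hat g_k\rangle-\Phi_{\eta_k}(G_k)+\Phi_{\eta_k}(G_{k-1}).$$

The expectation in (13) is a one-dimensional integral, so no randomness is used. After a uniform first round, the players play $(u_1,v_1)$ once. Each block $k\ge2$ consists of the first two rounds of a block of Algorithm 1, with $\epsilon=1$.

The key property of (13) is that its total squared movement is bounded independently of the horizon, apart from a term that the $y$-player can absorb.

**Lemma 12.** *For any gains $\hat g_k\in[-1,1]^m$, the rule (13) satisfies $p_k\in[0,2]$ and*

$$\sum_{k=2}^K\|u_k-u_{k-1}\|_1^2\le3\alpha^2\sum_{k=2}^K\|\hat g_k-\hat g_{k-1}\|_\infty^2+216M\Big(1+\log\Big(1+\frac{2M}{\alpha R}\Big)\Big)+12\alpha .$$

The proof is in Appendix D.

*Proof of Theorem 11.* Let round $T$ belong to block $k$. Without the previews, rounds $2,\dots,T$ split into two prefixes, each of length $k-1$ or $k$. The previews add at most $1/2$ and $1/4$ to the two regrets. Lemma 1 gives $\hat R^x_K\le Rj_K/4-P_K$, so

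$$\mathsf{Reg}^x_T\le\frac52+\frac{Rj_k}2-2P_{k-1}\le\frac52+\frac R2\le2+R .$$

For the $y$-player, $c_1\le2$, and for $k\ge2$,

$$c_k\le\eta'\|u_k-u_{k-1}\|_1^2+\frac{\|v_{k+1}-v_k\|_1^2}{4\eta'}.$$

Lemma 2 and Pinsker's inequality give

$$\hat R^y_K\le\frac N{\eta'}+4+\eta'\sum_{k=2}^K\|u_k-u_{k-1}\|_1^2-\frac1{4\eta'}\sum_{k=2}^K\|v_k-v_{k-1}\|_1^2 .$$

Apply Lemma 12. Its first term is canceled by the last sum, because $\|\hat g_k-\hat g_{k-1}\|_\infty\le\|v_k-v_{k-1}\|_1$ and $3\eta'\alpha^2\le1/(4\eta')$. Since $2M/(\alpha R)\le8\sqrt{MN}/R$, we obtain

$$\hat R^y_K\le\frac N{\eta'}+216\eta'M\Lambda+7=217\sqrt{MN\Lambda}+7 .$$

Thus $\mathsf{Reg}^y_T\le434\sqrt{MN\Lambda}+17$. ∎

## 6 Conclusion and Future Work

We studied how the cost of learning a zero-sum game can be divided between the two players. Either player can be relieved of all but its first-round regret, up to an additive $\epsilon$, while the other keeps the minimax rate. The tradeoff (1) is therefore specific to optimistic Hedge with fixed learning rates. A slightly weaker statement holds in every two-player general-sum game.

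Several questions remain. We did not optimize the constant in the regret of the $y$-player, and we do not know whether its dependence on $\epsilon$ is necessary. We also do not know whether the factor $\sqrt\Lambda$ in Theorem 11 can be removed. A lower bound here would separate general-sum from zero-sum games.

Our guarantees concern self-play with exact feedback, and the previews in Algorithm 1 have weights of order $\epsilon/k^2$. It would be interesting to determine the frontier under noisy feedback, and to find how many players can be protected simultaneously in a multiplayer game.

## Appendix A Additional Related Work

The closest works are Tsuchiya (2025), which identifies the tradeoff for optimistic Hedge, and Tsuchiya (2026), which determines the minimax values of the larger regret and of the social regret. Pareto frontiers of regret have also been studied for a single learner facing several comparators (Even-Dar et al., 2008; Koolen, 2013). In our setting, the coordinates of the frontier belong to different players.

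Several ingredients of our dynamics have precedents:

- Lowering the learning rate when regret becomes negative is the principle of cautious optimism (Soleymani et al., 2025; Ha and Luo, 2026). We apply it starting from a learning rate of order $(\log m)/\epsilon$, far above the constant rates used there.
- The tuning of the $y$-player is a doubling version of AdaHedge (de Rooij et al., 2014).
- Wang and Abernethy (2018) pair an optimistic learner with one that sees the current payoff, and Piliouras et al. (2022) study clairvoyant multiplicative weights.
- Cai et al. (2025) recover the feedback of an internal strategy by linearity, and Tsuchiya (2026) uses small mixtures to obtain information at little regret.
- The extra weight on the current gain in (13) plays a role similar to the multiplicative correction of Soleymani and Piliouras (2026).

What we add is the use of transfers between the players and the three-range accounting in Lemma 7.

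In multiplayer general-sum games, horizon-independent regret was obtained by Liu et al. (2026) and Abbadi et al. (2026). The bounds of Soleymani and Piliouras (2026) and Ha and Luo (2026) are logarithmic in the largest number of actions. Those dynamics cover any number of players and need no previews, whereas Theorem 11 is limited to two players. For alternating play, Tao and Zheng (2026) and Zhang (2026) show that the minimax alternating regret is logarithmic in the number of actions.

## Appendix B Omitted Details from Section 2

*Proof of Lemma 1.* By the power mean inequality, $\Phi_\eta(z)$ is nondecreasing in $\eta$. Thus $\Phi_{\eta_k}(z_{k-1})\le\Phi_{\eta_{k-1}}(z_{k-1})$ for $k\ge2$. Since $\Phi_{\eta_1}(0)=0$, the sum in the lemma is at least $\Phi_{\eta_K}(z_K)$, which is at least $\max_iz_K(i)-(\log d)/\eta_K$. ∎

*Proof of Lemma 2.* Apply Lemma 1 and (3) to $z_k=-(L_k+\hat\ell_k)$, and use $-\min_jL_K(j)\le\max_jz_K(j)+1$. The regret is at most

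$$1+\frac N{\eta'_K}+\sum_{k=1}^K\Big(\langle v_k,\hat\ell_k\rangle-\langle v_k^+,2\hat\ell_k-\hat\ell_{k-1}\rangle-\frac{\mathrm{KL}(v_k^+\|v_k)}{\eta'_k}\Big).$$

The difference of the two inner products equals $c_k+\langle v_k,\hat\ell_{k-1}\rangle-\langle v_k^+,\hat\ell_k\rangle$. The claim follows from

$$\sum_{k=1}^K\big(\langle v_k,\hat\ell_{k-1}\rangle-\langle v_k^+,\hat\ell_k\rangle\big)=\sum_{k=1}^{K-1}\langle v_{k+1}-v_k^+,\hat\ell_k\rangle-\langle v_K^+,\hat\ell_K\rangle\le2\nu_K+1 .\qquad∎$$

## Appendix C Omitted Details from Section 3

*Proof of Lemma 8.* For $r=1,2$, let

$$J_r=\sum_i\big(\pi_r(i)-\pi_{r-1}(i)\big)\log\frac{\pi_r(i)}{\pi_{r-1}(i)}.$$

The vectors $\eta g$ and $\eta g'$ differ from $\log(\pi_1/\pi_0)$ and $\log(\pi_2/\pi_1)$ by constant vectors. With $a_i=\pi_0(i)/\pi_1(i)$ and $a'_i=\pi_2(i)/\pi_1(i)$, it follows that

$$\eta\langle\pi_1-\pi_0,g-g'\rangle=J_1+\sum_i\pi_1(i)(a_i-1)\log a'_i .$$

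For all $a,a'>0$,

$$(a-1)\log a'\le(a-1)\log a+(a'-1)\log a'.$$

Indeed, both terms on the right are nonnegative. The left side is nonpositive if $a$ and $a'$ lie on opposite sides of $1$. Otherwise, it is at most the term on the right that corresponds to the number farther from $1$. Hence

$$\eta\langle\pi_1-\pi_0,g-g'\rangle\le2J_1+J_2 .$$

It remains to show that $J_r\le2(1+\eta)\mathrm{KL}(\pi_r\|\pi_{r-1})$. We claim that for every real $\zeta$,

$$\zeta(e^\zeta-1)\le\big(2+[-\zeta]_+\big)\big(\zeta e^\zeta-e^\zeta+1\big). \tag{14}$$

For $\zeta\ge0$, the right side minus the left side vanishes at zero and has derivative $\zeta e^\zeta-e^\zeta+1\ge0$. For $\zeta=-t<0$, the inequality rearranges to $e^t\ge1+t+t^2/2$.

Apply (14) with $\zeta=\log(\pi_r(i)/\pi_{r-1}(i))$, which is at least $-2\eta$ by (2). Multiplying by $\pi_{r-1}(i)$ and summing over $i$ completes the proof. ∎

## Appendix D Omitted Details from Section 5

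*Proof of Lemma 12.* Fix $k$, write $\eta=\eta_k$, and define

$$\pi_\lambda=\sigma(\eta G_{k-1}+\lambda\hat g_k),\qquad\psi(\lambda)=\log\sum_i\pi_0(i)e^{\lambda\hat g_k(i)} .$$

Then $\psi$ is convex, $\psi'(\lambda)=\langle\pi_\lambda,\hat g_k\rangle$, and $u_k=\mathbb E\pi_{\eta+\tau}$. Consequently,

$$p_k=\mathbb E\psi'(\eta+\tau)-\frac{\psi(\eta)}\eta=\int_0^\infty\chi(\lambda)\psi''(\lambda)\,d\lambda,\qquad \chi(\lambda)=\begin{cases}\lambda/\eta,&\lambda\le\eta,\\ e^{-(\lambda-\eta)/\alpha},&\lambda>\eta.\end{cases} \tag{15}$$

The integral shows that $p_k\ge0$, and $|\psi'|\le1$ shows that $p_k\le2$. As $R\ge1$, it follows that $j_{k+1}-j_k\in\{0,1\}$ and

$$\sum_{k:\,j_k=j}p_k\le2R+2\le4R\qquad\text{for every }j. \tag{16}$$

For $k\ge2$, decompose $u_k-u_{k-1}=E_k+F_k+H_k$, where

$$\begin{aligned}E_k&=\mathbb E\big[\sigma(\eta_kG_k+\tau\hat g_k)-\sigma(\eta_kG_{k-1}+\tau\hat g_k)\big],\\ F_k&=\mathbb E\big[\sigma(\eta_kG_{k-1}+\tau\hat g_k)-\sigma(\eta_kG_{k-1}+\tau\hat g_{k-1})\big],\\ H_k&=\mathbb E\big[\sigma(\eta_kG_{k-1}+\tau\hat g_{k-1})-\sigma(\eta_{k-1}G_{k-1}+\tau\hat g_{k-1})\big].\end{aligned}$$

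**Change of the cumulative gain.** By the inequalities of Jensen and Pinsker,

$$\|E_k\|_1^2\le2\,\mathbb E\,\mathrm{KL}(\pi_{\eta+\tau}\|\pi_\tau)=2\int_0^\infty\mathbb E\big[(\lambda-\tau)\mathbf 1\{\lambda-\eta\le\tau\le\lambda\}\big]\psi''(\lambda)\,d\lambda .$$

We claim that the inner expectation is at most $\chi(\lambda)\min\{\eta,\eta^2/(2\alpha)\}$. For $\lambda\le\eta$, it is at most $\min\{\lambda,\lambda^2/(2\alpha)\}$, which suffices. For $\lambda>\eta$, the event has probability at most $\chi(\lambda)$, and the density of $\tau$ on $[\lambda-\eta,\lambda]$ is at most $\chi(\lambda)/\alpha$. These give the two claimed bounds.

By (15), we obtain $\|E_k\|_1^2\le\min\{2\eta_k,\eta_k^2/\alpha\}\,p_k$. With $a=2M/(\alpha R)$, (16) now yields

$$\sum_k\|E_k\|_1^2\le32M\sum_{j\ge1}\min\Big\{\frac1j,\frac a{j^2}\Big\}\le64M\sum_{j\ge1}\frac a{j(j+a)}\le64M\big(1+\log(1+a)\big).$$

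**Change of the current gain.** By (2), $\|F_k\|_1\le\alpha\|\hat g_k-\hat g_{k-1}\|_\infty$.

**Change of the learning rate.** Let $\pi=\sigma(\eta G_{k-1}+\tau\hat g_{k-1})$, now with $\eta$ variable. Its derivative with respect to $\log\eta$ has $\ell_1$-norm equal to the mean absolute deviation of $\eta G_{k-1}$ under $\pi$. Up to a constant vector, $\eta G_{k-1}$ equals $\log\pi-\tau\hat g_{k-1}$. The entropy of $\pi$ is at most $M$, so this deviation is at most $2M+\tau$.

The term $H_k$ vanishes unless $j_{k-1}=j$ and $j_k=j+1$ for some $j$, which happens at most once for each $j$. In that case $\log(\eta_{k-1}/\eta_k)\le1/j$. Therefore

$$\sum_k\|H_k\|_1^2\le\sum_{j\ge1}\min\Big\{4,\frac{(2M+\alpha)^2}{j^2}\Big\}\le\int_0^\infty\min\Big\{4,\frac{(2M+\alpha)^2}{t^2}\Big\}\,dt=8M+4\alpha .$$

The lemma follows by combining the three bounds with $\|u_k-u_{k-1}\|_1^2\le3(\|E_k\|_1^2+\|F_k\|_1^2+\|H_k\|_1^2)$. ∎
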